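\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\tilde O}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{center}
\LARGE A Subcubic Parallel Riccati Reduction\\ with Applications to Model Predictive Control
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}
The parallel Riccati factorization of Nielsen and Axehill computes the Newton step in Model Predictive Control (MPC) by reducing batches of stages to single stages. With $n$ states and equally many control signals, this method and its successors spend the equivalent of a dense $n\times n$ matrix product on every stage, even if the data are sparse. This paper shows that exactly the same reduction can be computed with polynomially fewer operations, while the parallel time remains logarithmic in the prediction horizon. For sparse time-varying data with an arbitrary sparsity pattern, the cost per stage drops from $n^3$ to $n^{8/3}$ with classical matrix multiplication, and from about $n^{9/4}$ to about $n^{53/24}$ with the fastest known one. No assumption is added to those of the original theorem, and all bounds are up to logarithmic factors. For a dense time-invariant plant with a bounded number of inputs, arbitrary time-varying input weights and active sets, and a nonsingularity condition, the cost per stage drops to $n$, which is the size of the output.

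\vspace{3mm}
\textbf{Keywords} Model Predictive Control, Parallel Computation, Riccati factorization, Block Krylov methods

\section{Introduction}
A Model Predictive Control (MPC) law is evaluated by solving an optimal control problem in every sample. Interior-point and active-set solvers do this through a sequence of Newton steps, each of which is a linear-quadratic control problem. For $n$ states, $n_u\le n$ control signals and prediction horizon $N$, the Riccati recursion computes one step in $O(Nn^3)$ operations~\cite{RWR}. Both the serial dependence on $N$ and the cubic dependence on $n$ limit the size of the problems that can be handled.

The dependence on $N$ is well understood. A partitioned form of dynamic programming is given in~\cite{Wright}. In~\cite[Theorem~1]{NA}, Nielsen and Axehill prove that a batch of stages with unknown terminal cost can be reduced to one stage with at most $n$ control signals, which gives parallel time $O(\log N)$ for fixed $n$. In~\cite{SG} the computation is written as an associative scan, and in~\cite{Ama} it is parallelized over the state as well. Equality constraints are treated in~\cite{SO} and scenario trees in~\cite{SP}. For banded integer matrices, a parallel time proportional to the product of the logarithms of the order and the bandwidth is obtained in~\cite{Reif}. None of these methods lowers the total work below that of serial block elimination.

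Less is known about the dependence on $n$, because the Riccati matrices fill in. Let $\omega$ be an exponent of matrix multiplication. For sparse data, partial condensing~\cite{Axehill} with $n/n_u$ stages per batch costs $O(n^2+n_un^{\omega-1})$ per stage, which is a full matrix product when $n_u$ is of order $n$. Nested dissection~\cite{LRT} does better only if the sparsity graph has small separators, and conjugate gradients run to termination has a cost quadratic in $N$. For time-invariant plants, the Brunovsky Riccati recursion~\cite{YOJ} costs $O(n^2n_u)$ per stage.

The main contribution of this paper is a strengthening of~\cite[Theorem~1]{NA}. Let $a$ be the cost of multiplying the matrices of one stage by $n$ vectors, and let $b=n_un^{\omega-1}$, so that partial condensing costs $a+b$ per stage. Theorem~\ref{thm:main} shows that the reduction can be carried out exactly at the cost
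\begin{equation}\label{eq:W}
W=\max\{a,\;a^{\beta}b^{1-\beta}\},\qquad \beta=\frac{\omega-2}{2\omega-3},
\end{equation}
per stage, up to logarithmic factors. For sparse data and $n_u=n$ this is polynomially smaller than $n^\omega$ for every $\omega>2$. The idea is to use batches with many more than $n$ control variables, so that dense operations are rare, and never to form the Hessian of a batch. Theorem~\ref{thm:lti} lowers the cost to $nn_u^{\omega-1}$ for dense time-invariant plants that satisfy a nonsingularity condition. There the input weights and active sets may vary freely in time, so the KKT system is not block Toeplitz. Theorem~\ref{thm:par} shows that both reductions keep the logarithmic parallel time.

The tools are borrowed. The closest earlier work is that of Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV} on inverting a single sparse matrix, and Lemma~\ref{lem:inv} is their construction. Applied to the whole KKT system, their algorithm is superquadratic in $N$. Lemma~\ref{lem:hankel} is classical~\cite{LCC,BGY}. Both lemmas are proved here because their parallel cost is needed. Theorem~\ref{thm:lti} builds on Vaughan's transfer matrices~\cite{Vaughan}, Fiduccia's treatment of linear recurrences~\cite{Fiduccia} and fast Volterra convolution~\cite{HLS}. What is new is the way these tools are combined with the reduction in time, and the resulting bounds.

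Throughout, $\mathbb S^n_{++}$ ($\mathbb S^n_+$) is the set of symmetric positive definite (semidefinite) matrices of order $n$, and sans-serif symbols are stacked quantities. The notation $\tO$ hides a power of the logarithm of the dimensions involved. In the theorems this is a power of $\log n$, independent of $N$.

Section~\ref{sec:prob} states the problem and the model of computation, and Section~\ref{sec:std} recalls the reduction in~\cite{NA}. The faster reductions are derived in Section~\ref{sec:red} and parallelized in Section~\ref{sec:par}. Conclusions are drawn in Section~\ref{sec:concl}.

\section{Problem Formulation}\label{sec:prob}
The Newton step is the solution of the problem $\mathcal P(N)$,
\begin{equation}\label{eq:prob}
\begin{aligned}
\min_{\s x,\s u}\quad&\sum_{t=0}^{N-1}\Big(\frac12\mat{x_t\\u_t}^TQ_t\mat{x_t\\u_t}+q_t^Tx_t+r_t^Tu_t\Big)+\frac12x_N^TQ_{x,N}x_N+q_N^Tx_N\\
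\text{s.t.}\quad&x_0=\bar x_0,\qquad x_{t+1}=A_tx_t+B_tu_t+c_t,\quad 0\le t<N.
\end{aligned}
\end{equation}
Here $x_t\in\mathbb R^n$ with $n\ge2$, and $u_t$ has at most $n_u$ components, possibly none. It is assumed that $1\le n_u\le n$, which can be arranged by adding dummy states. The following assumption is the one made in~\cite{NA}.

\begin{assumption}\label{ass:convex}
For all $t$, $Q_t=\mat{Q_{x,t}&Q_{xu,t}\\Q_{xu,t}^T&Q_{u,t}}\succeq0$ and $Q_{u,t}\succ0$. Moreover $Q_{x,N}\in\mathbb S_+^n$.
\end{assumption}

Complexity is measured in exact real arithmetic. The \emph{cost} is the number of arithmetic operations and zero tests, and the \emph{depth} is the parallel time with sufficiently many processing units. The following known facts are used.
\begin{enumerate}
\item[(F1)] A number $\omega\in(2,3]$ is fixed such that matrices of order $\nu$ can be multiplied at cost $O(\nu^\omega)$ and depth $O(\log\nu)$. The classical algorithm has $\omega=3$, and any $\omega>9/4$ is admissible according to the preprints~\cite{OAI,Li}.
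\item[(F2)] A nonsingular matrix of order $\nu$ can be inverted at depth $O(\log^2\nu)$, either deterministically at cost $O(\nu^4)$~\cite{Csanky}, or at cost $\tO(\nu^\omega)$ using random integers from $\{1,\dots,\sigma\}$, with failure probability at most $\nu^{O(1)}/\sigma$~\cite{KP}.
\item[(F3)] Two matrix polynomials of degree at most $d$ can be multiplied using $O(d)$ products of matrices of the size of their coefficients and $\tO(d)$ operations per matrix entry. Scalar polynomial remainders and power series quotients of length $d$ cost $\tO(d)$. All of these have depth $\tO(1)$~\cite{BP}.
\item[(F4)] A nonzero polynomial of total degree $D$ vanishes with probability at most $D/\sigma$ when its arguments are independent and uniform on $\{1,\dots,\sigma\}$~\cite{Schwartz}.
\end{enumerate}
Every computed inverse is checked by a multiplication. The algorithms below therefore return the exact answer or report failure. They have at most $Nn^{O(1)}$ randomized steps, each failing with probability at most $n^{O(1)}/\sigma$. Hence $\sigma=Nn^{O(1)}/\delta$ gives failure probability at most $\delta$ for every input. All results are meant in this sense.

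The structure of the data enters through a single number $a\in[n^2,n^\omega]$. It is chosen such that each of $A_t$, $B_t$, $Q_t$ and their transposes can be applied to a matrix with $n$ columns at cost $O(a)$ and depth $\tO(1)$. This is no restriction, since $a=n^\omega$ is always valid. The data are called \emph{sparse} if every stage has $O(n)$ nonzero entries, and then $a=n^2$.

\section{Standard Riccati Reduction}\label{sec:std}
Consider $k$ consecutive stages, numbered from $0$, without the terms $q_t,r_t,c_t$. Starting from $P_k$, the Riccati factorization computes
\begin{align*}
G_{t+1}&=Q_{u,t}+B_t^TP_{t+1}B_t,\qquad K_{t+1}=-G_{t+1}^{-1}(Q_{xu,t}^T+B_t^TP_{t+1}A_t),\\
P_t&=Q_{x,t}+A_t^TP_{t+1}A_t-K_{t+1}^TG_{t+1}K_{t+1}.
\end{align*}
In~\cite{NA} the recursion is run with $P_k=0$, and $u_t=K_{t+1}x_t+\bar u_t$ is substituted. By~\cite[Lemma~1]{NA} the sum of the stage costs becomes $\frac12x_0^TP_0x_0+\frac12\bar{\s u}^T\s G\bar{\s u}$ with $\s G=\operatorname{diag}(G_1,\dots,G_k)$. The final state takes the form $x_k=\hat Ax_0+\s S\bar{\s u}$. Put
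\begin{equation}\label{eq:NA}
\hat Q_x=P_0,\qquad \hat Q_u=\hat B=\s S\s G^{-1}\s S^T .
\end{equation}
Then~\cite[Theorem~1]{NA} states that, whatever the true terminal weight is, the $k$ stages can be replaced by one stage with cost $\frac12\hat x^T\hat Q_x\hat x+\frac12\hat u^T\hat Q_u\hat u$ and dynamics $x_k=\hat A\hat x+\hat B\hat u$. Computing these matrices by the recursion costs $O(kn^3)$.

\section{Problem decomposition and fast reduction}\label{sec:red}
Section~\ref{sec:split} describes the reduced matrices without reference to the Riccati recursion. This description is used to compute them for general data in Section~\ref{sec:general} and for time-invariant plants in Section~\ref{sec:lti}.

\subsection{Splitting and merging subproblems}\label{sec:split}
The optimality conditions of~\eqref{eq:prob} consist of $x_0=\bar x_0$ and the stage equations
\begin{subequations}\label{eq:kkt}
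\begin{align}
x_{t+1}&=A_tx_t+B_tu_t+c_t,\label{eq:kx}\\
\lambda_t&=Q_{x,t}x_t+Q_{xu,t}u_t+A_t^T\lambda_{t+1}+q_t,\label{eq:kl}\\
0&=Q_{xu,t}^Tx_t+Q_{u,t}u_t+B_t^T\lambda_{t+1}+r_t.\label{eq:ku}
\end{align}
\end{subequations}
The terminal cost is treated as a stage $t=N$ without control signal, with $A_N=0$, $c_N=0$ and $\lambda_{N+1}=0$.

A \emph{batch}, or subproblem, is a set of consecutive stages, numbered locally as $0,\dots,k-1$. Its \emph{boundary values} are $x_0=\hat x$ and $\lambda_k=\hat\lambda$. Given these and the stacked control signal $\s u$, a \emph{sweep} evaluates~\eqref{eq:kx} forwards, \eqref{eq:kl} backwards, and then the right-hand sides of~\eqref{eq:ku}, which form the \emph{residual}. A sweep on $O(n)$ columns has cost $O(ka)$ and depth $k\cdot\tO(1)$.

\begin{lemma}\label{lem:batch}
The residual equals $\s M\s u+\s Z\hat x+\Gamma^T\hat\lambda+\s g$, where $\s M\succ0$, $\s Z$ and $\Gamma$ are independent of the terms $q_t,r_t,c_t$, and $\s g$ is linear in these terms. For all boundary values, the stage equations of the batch have a unique solution. It satisfies
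\begin{equation}\label{eq:port}
x_k=\hat A\hat x-\hat Q_u\hat\lambda+\hat c,\qquad \lambda_0=\hat Q_x\hat x+\hat A^T\hat\lambda+\hat q,
\end{equation}
where $\hat A,\hat Q_x,\hat Q_u$ are the matrices of Section~\ref{sec:std}, and $\hat c,\hat q$ are linear in the terms $q_t,r_t,c_t$.
\end{lemma}
\begin{proof}
Add $\hat\lambda^Tx_k$ to the stage costs of the batch and eliminate the states by~\eqref{eq:kx}. Apart from terms that are affine in $(\hat x,\s u,\hat\lambda)$, the result has the form
\begin{equation}\label{eq:cond}
\tfrac12\hat x^TY\hat x+\s u^T\s Z\hat x+\tfrac12\s u^T\s M\s u+\hat\lambda^T(\Phi\hat x+\Gamma\s u).
\end{equation}
By the chain rule, the residual, $\lambda_0$ and $x_k$ produced by a sweep are the gradients of the complete expression with respect to $\s u$, $\hat x$ and $\hat\lambda$. This gives the formula for the residual.

To see that $\s M\succ0$, set $\hat x$, $\hat\lambda$ and the linear terms to zero, and let $t$ be the first index with $u_t\ne0$. Then $x_t=0$, so stage $t$ costs $\frac12u_t^TQ_{u,t}u_t>0$, and no stage has negative cost. Hence exactly one $\s u$ makes the residual vanish. Inserting it gives~\eqref{eq:port} with the matrices
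\[
\Phi-\Gamma\s M^{-1}\s Z,\qquad Y-\s Z^T\s M^{-1}\s Z,\qquad \Gamma\s M^{-1}\Gamma^T
\]
in the roles of $\hat A,\hat Q_x,\hat Q_u$. With these matrices, the minimum of~\eqref{eq:cond} over $\s u$ is $\frac12\hat x^T\hat Q_x\hat x+\hat\lambda^T\hat A\hat x-\frac12\hat\lambda^T\hat Q_u\hat\lambda$. Minimizing over $\bar{\s u}$ in the parametrization of Section~\ref{sec:std} gives the same expression with the matrices defined there. Since $\hat x$ and $\hat\lambda$ are arbitrary, the two sets of matrices coincide.
\end{proof}

To \emph{reduce} a batch means to compute its \emph{reduced data} $(\hat A,\hat Q_x,\hat Q_u,\hat c,\hat q)$. For the batch consisting of the stages $t,\dots,N$, the matrix $\hat Q_x$ is the Riccati matrix $P_t$ of $\mathcal P(N)$.

\begin{lemma}\label{lem:merge}
The reduced data of $m$ adjacent batches can be merged into those of their union by one inversion and one multiplication of matrices of order $2mn$. Given the boundary values of the union, those of the $m$ batches follow by applying the same inverse to one vector.
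\end{lemma}
\begin{proof}
Write~\eqref{eq:port} for each batch, with the boundary values of the union regarded as given. This is a square system whose unknowns are $x$ at the $m$ right ends and $\lambda$ at the $m$ left ends. By Lemma~\ref{lem:batch} applied to each batch, every solution extends to a solution of the stage equations of the union. By Lemma~\ref{lem:batch} applied to the union, the homogeneous system thus has only the zero solution. The coefficient matrix is therefore nonsingular, and solving for the last $x$ and the first $\lambda$ gives~\eqref{eq:port} for the union.
\end{proof}

\subsection{Reducing a general subproblem}\label{sec:general}
A merge costs $\tO(n^\omega)$, so the batches should be long. Then $\s M$ is too large to be formed and factored. A product with $\s M$ is cheap, however, since it is a sweep with zero boundary values and zero linear terms. The next two lemmas apply $\s M^{-1}$ exactly using few such products.

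\begin{lemma}\label{lem:hankel}
Let $h_0,\dots,h_{2d-1}$ be symmetric $s\times s$ matrices with $\s H=[h_{i+l}]_{i,l=0}^{d-1}\succ0$. A representation of $\s H^{-1}$ by $O(ds^2)$ numbers can be computed at cost $\tO(ds^\omega)$ and depth $\tO(d)$. With it, $\s H^{-1}$ is applied to a matrix with $\ell$ columns by $O(1)$ products of $s\times s$ and $s\times\ell$ matrix polynomials of degree at most $d$. If $\s H\succeq0$ is singular, the computation reports failure.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hankel}.
\end{proof}

\begin{lemma}[after \cite{EGGSV}]\label{lem:inv}
Let $\s M\in\mathbb S_{++}^{ds}$.
\begin{enumerate}
\item[(i)] A representation of $\s M^{-1}$ by $O(ds^2)$ numbers can be computed using $2d$ products of $\s M$ with $s$ columns and $\tO(ds^\omega+d^2s^2)$ further operations.
\item[(ii)] With it, $\s M^{-1}$ is applied to $\ell$ columns using at most $2d$ products of $\s M$ with $\ell$ columns, $O(d)$ products of $s\times s$ and $s\times\ell$ matrices, and $\tO(d^2s\ell+ds^2)$ further operations.
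\end{enumerate}
Apart from the products with $\s M$, the depth is $\tO(d)$.
\end{lemma}
\begin{proof}
Draw $z_1,\dots,z_d$ from $\{1,\dots,\sigma\}$ and define
\begin{gather*}
\s D=\operatorname{diag}(z_1I_s,\dots,z_dI_s),\qquad \s T=\s D\s M\s D,\\
\s U=\mat{I_s&\cdots&I_s}^T,\qquad \s K=\mat{\s U&\s T\s U&\cdots&\s T^{d-1}\s U}.
\end{gather*}
The determinant of the square matrix $\s K$ is a polynomial in $z_1,\dots,z_d$ of degree at most $sd(d-1)$. It is nonzero, by induction on $d$. For $d=1$, $\s K=I$. For $d>1$, set $z_d=0$ and let primes denote the same objects for the leading block $\s M'\succ0$ of order $(d-1)s$. Then
\[
\s T=\mat{\s T'&0\\0&0},\qquad \s K=\mat{\s U'&\s T'\s K'\\I_s&0},\qquad \det\s K=\pm\det\s T'\det\s K'\not\equiv0.
\]
By (F4), $\s K$ is nonsingular with probability at least $1-sd^2/\sigma$. In that case $\s H=\s K^T\s T\s K$ is positive definite and
\begin{equation}\label{eq:Minv}
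\s M^{-1}=\s D\s K\s H^{-1}\s K^T\s D .
\end{equation}
Moreover $\s H=[h_{i+l}]$ with $h_i=\s U^T\s T^{i+1}\s U$. The matrices $h_0,\dots,h_{2d-1}$ are obtained from $2d$ products with $\s T$, after which Lemma~\ref{lem:hankel} applies. It also detects a singular $\s K$.

To apply~\eqref{eq:Minv}, note that the blocks of $\s K^TX$ are $\s U^T\s T^iX$, and that $\s Kw=\sum_i\s T^i\s Uw_i$ can be evaluated by Horner's rule. Each takes $d-1$ products with $\s T$. In both parts there are $O(d)$ products with $\s D$, $\s U$ or $\s U^T$, each costing $O(ds)$ per column. The bounds now follow from Lemma~\ref{lem:hankel} and (F3).
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:convex} hold, and let $W$ be given by~\eqref{eq:W} with $b=n_un^{\omega-1}$. A subproblem with $N$ stages and unknown terminal weight can be reduced to the one-stage problem of~\cite[Theorem~1]{NA}, with exactly the same matrices $\hat A,\hat B,\hat Q_x,\hat Q_u$, at cost
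\[
\tO(NW+n^\omega).
\]
In particular, for sparse data and classical matrix multiplication the cost is $\tO(Nn^2n_u^{2/3}+n^3)$.
\end{theorem}
\begin{proof}
Let $\rho=\max\{1,b/a\}$, so that $W=a\rho^{1-\beta}$. Since $n^2\le a\le n^\omega$ and $b\le n^\omega$, it holds that $W\le n^\omega$ and $1\le\rho\le n^{\omega-2}\le n$. Also $0<\beta\le1/3$. Choose
\begin{equation}\label{eq:param}
k=\lceil n^\omega/W\rceil,\qquad d=\lceil\rho^{1-\beta}\rceil,\qquad s=\lceil kn_u/d\rceil .
\end{equation}
From $n_un^\omega=nb\le na\rho$ it follows that $kn_u\le n\rho^\beta+n_u\le2n\rho^\beta$. Since $n\rho^{2\beta-1}\ge n/\rho\ge1$, this gives $s\le3n\rho^{2\beta-1}\le3n$. Together with $d\le2\rho^{1-\beta}$ and $k\le2n^\omega/W$, one obtains
\begin{equation}\label{eq:b1}
da\le2W,\qquad d^2sn\le12n^2\rho\le12n^\omega,\qquad dk\le4n^\omega/a .
\end{equation}
The value of $\beta$ is such that $(1-\beta)+(2\beta-1)(\omega-1)=0$, and therefore also
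\begin{equation}\label{eq:b2}
dns^{\omega-1}\le18\,n^\omega .
\end{equation}

Consider a batch with $k'\le k$ stages. Its matrix $\s M$ has order at most $ds$, and is extended to order $ds$ by an identity block. The batch is reduced by Algorithm~\ref{alg:red}, which is correct by Lemma~\ref{lem:batch}. According to Lemma~\ref{lem:inv} with $\ell=2n+1$, the work has three parts.
\begin{itemize}
\item There are $O(d)$ sweeps on $O(n)$ columns. By~\eqref{eq:b1} they cost $O(dk'a)=O(k'W)$.
\item There are $O(d)$ products of $s\times s$ and $s\times\ell$ matrices, each costing $O(ns^{\omega-1})$ since $s\le3n$. By~\eqref{eq:b2} they cost $O(n^\omega)$ in total.
\item The remaining work is $\tO(ds^\omega+d^2s^2+d^2sn)$. This is $\tO(n^\omega)$ by $s\le3n$, \eqref{eq:b1} and~\eqref{eq:b2}.
\end{itemize}
Thus the batch is reduced at cost $\tO(k'W+n^\omega)$ and depth $\tO(dk)=\tO(n^\omega/a)$.

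Finally, split the $N$ stages into $\lceil N/k\rceil$ such batches, reduce each of them, and merge them two at a time by Lemma~\ref{lem:merge} and (F2). Since $n^\omega/k\le W$, the total cost is $\tO(NW+\lceil N/k\rceil n^\omega)=\tO(NW+n^\omega)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Reduction of one batch}\label{alg:red}
\begin{algorithmic}[1]
\STATE Compute the representation of $\s M^{-1}$ in Lemma~\ref{lem:inv}, using sweeps for the products with $\s M$.
\STATE Set $\hat x:=[I_n\;\;0\;\;0]$ and $\hat\lambda:=[0\;\;I_n\;\;0]$, with $2n+1$ columns. Let $q_t,r_t,c_t$ enter the last column only.
\STATE Sweep with $\s u=0$ to obtain the residual $[\s Z\;\;\Gamma^T\;\;\s g]$.
\STATE $\s u:=-\s M^{-1}[\s Z\;\;\Gamma^T\;\;\s g]$, evaluated by~\eqref{eq:Minv}.
\STATE Sweep with this $\s u$. The final state is $[\hat A\;\;{-\hat Q_u}\;\;\hat c]$, and $\lambda_0=[\hat Q_x\;\;\hat A^T\;\;\hat q]$.
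\end{algorithmic}
\end{algorithm}

\begin{remark}
No invertibility, stability, controllability or conditioning of the plant is used, and the sparsity pattern may change at every stage. For sparse data with $n_u=n$ and $\omega=3$, the parameters are $k\approx n^{1/3}$ and $d\approx s\approx n^{2/3}$. A batch of $n^{1/3}$ stages is then reduced at essentially the cost of one Riccati step.
\end{remark}

\subsection{Reducing a subproblem with a time-invariant plant}\label{sec:lti}
Suppose that the plant and the objective are time-invariant and that only the control signals are bounded. An interior-point method then changes the input weight differently at every stage, and an active-set method removes different control signals at every stage. The following assumption allows both.

\begin{assumption}\label{ass:lti}
For $t<N$,
\[
A_t=A,\quad Q_{x,t}=Q_x,\quad B_t=BE_t,\quad Q_{xu,t}=Q_{xu}E_t,\quad c_t=q_t=0,
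\]
where $E_t$ consists of some of the columns of $I_{n_u}$. With $\Omega_t=E_tQ_{u,t}^{-1}E_t^T$, the matrices $A$ and $A-B\Omega_tQ_{xu}^T$ are nonsingular.
\end{assumption}

All matrices may be dense, and $E_t$, $Q_{u,t}$ and $r_t$ may vary arbitrarily. If $Q_{xu}=0$, the only nonsingularity requirement is $\det A\neq0$. This holds for every plant obtained by zero-order hold sampling of a linear differential equation.

\begin{lemma}\label{lem:pow}
Let $F\in\mathbb R^{\nu\times\nu}$, $g\in\mathbb R^\nu$ and $k\le\nu^2$. Each of the following can be computed at cost $\tO(\nu^\omega+k\nu)$ and depth $\tO(1)$:
\begin{enumerate}
\item[(i)] all the vectors $F^jg$, $0\le j\le k$;
\item[(ii)] the matrix $\sum_{j<k}F^jg\,y_j$, for given row vectors $y_j$ of length $O(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $g\neq0$. Compute $g,Fg,\dots,F^\nu g$ with $O(\log\nu)$ matrix products, by squaring $F$ repeatedly and doubling the number of columns. Let $m$ be the largest number such that the first $m$ of these vectors are independent. It is found by bisection, attempting to invert their Gram matrices by (F2). The normal equations then give a monic polynomial $\chi$ of degree $m$ with $\chi(F)g=0$, which is checked by substitution.

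Let $\tilde\chi(\zeta)=\zeta^m\chi(1/\zeta)$, so that $\tilde\chi(0)=1$. The series $\tilde\chi(\zeta)\sum_{j\ge0}F^jg\,\zeta^j$ is a polynomial of degree less than $m$, and is determined by the vectors already computed. Hence (i) amounts to $\nu$ power series divisions. For (ii), reduce each entry of $\sum_jy_j\zeta^j$ modulo $\chi$. This leaves the required sum unchanged, and what remains is one product of a $\nu\times m$ and an $m\times O(\nu)$ matrix. The bounds follow from (F3).
\end{proof}

\begin{theorem}\label{thm:lti}
Under Assumptions~\ref{ass:convex} and~\ref{ass:lti}, the reduction in Theorem~\ref{thm:main} can be computed at cost
\[
\tO(Nnn_u^{\omega-1}+n_un^\omega).
\]
\end{theorem}
\begin{proof}
Let $\xi_t=[x_t^T\;\lambda_t^T]^T$ and $v_t=E_tu_t$, and define
\[
\cA=\mat{A^{-1}&0\\Q_xA^{-1}&A^T},\quad
\cB=\mat{-A^{-1}B\\Q_{xu}-Q_xA^{-1}B},\quad
\cC=\mat{Q_{xu}^TA^{-1}&B^T}.
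\]
Solving~\eqref{eq:kx} for $x_t$ shows that~\eqref{eq:kx} and~\eqref{eq:kl} are equivalent to $\xi_t=\cA\xi_{t+1}+\cB v_t$. Equation~\eqref{eq:ku} is equivalent to $v_t=-\Omega_t(Q_{xu}^Tx_t+B^T\lambda_{t+1})-E_tQ_{u,t}^{-1}r_t$. After insertion of $x_t$, this reads
\[
(I-\Omega_tQ_{xu}^TA^{-1}B)\,v_t=-\Omega_t\cC\xi_{t+1}-E_tQ_{u,t}^{-1}r_t .
\]
The matrix on the left has determinant $\det(A-B\Omega_tQ_{xu}^T)/\det A\ne0$. Hence $v_t=V_t\cC\xi_{t+1}+w_t$, where $V_t$ and $w_t$ cost $\tO(n_u^\omega)$ per stage once $Q_{xu}^TA^{-1}B$ is known.

Consider a batch with $k\le\lceil n^{\omega-1}\rceil$ stages. Put $\eta_j=\xi_{k-j}$, and let $v_j,V_j,w_j$ now refer to stage $k-1-j$. Then
\begin{align}
\eta_j&=\cA^j\eta_0+\sum_{i<j}\cA^{j-1-i}\cB v_i,\label{eq:eta}\\
v_j&=V_j\Big(\cC\cA^j\eta_0+\sum_{i<j}(\cC\cA^{j-1-i}\cB)\,v_i\Big)+w_j.\label{eq:volt}
\end{align}
Represent each quantity as an affine function of $\eta_0$, that is, as a matrix with $2n+1$ columns. The batch is reduced in four steps.

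First, all $\cC\cA^j$ are computed by applying Lemma~\ref{lem:pow}(i) to $\cA^T$ and the columns of $\cC^T$, at cost $\tO(n_un^\omega+kn_un)$. Multiplying them by $\cB$ costs $O(knn_u^{\omega-1})$.

Second, \eqref{eq:volt} is solved recursively. Given an interval of indices for which the contributions from all earlier $v_i$ have been accumulated, solve for its first half, add the contributions of the first half to the second, and solve for the second half. The time-varying factors $V_j$ stand outside the sum and enter only for intervals of length one. The middle step is therefore a convolution. By (F3) it costs $\tO(mnn_u^{\omega-1})$ for an interval of length $m$. The recursion has total cost $\tO(knn_u^{\omega-1})$ and depth $\tO(k)$.

Third, $\eta_k$ is computed from~\eqref{eq:eta}, using repeated squaring for $\cA^k$ and Lemma~\ref{lem:pow}(ii) for each column of $\cB$. This costs $\tO(n_un^\omega+kn_un)$ and yields
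\[
\mat{x_0\\\lambda_0}=\mat{\Psi_{11}&\Psi_{12}\\\Psi_{21}&\Psi_{22}}\mat{x_k\\\lambda_k}+\mat{\psi_1\\\psi_2}.
\]

Fourth, this relation is solved for $x_k$. If $\Psi_{11}y=0$, then $x_k=y$ and $\lambda_k=0$ generate a solution of the homogeneous stage equations with $x_0=0$. Lemma~\ref{lem:batch} gives $y=0$, so $\Psi_{11}$ is nonsingular. Comparison with~\eqref{eq:port} gives
\begin{equation}\label{eq:shoot}
\hat A=\Psi_{11}^{-1},\quad \hat Q_u=\hat A\Psi_{12},\quad \hat Q_x=\Psi_{21}\hat A,\quad \hat c=-\hat A\psi_1,\quad \hat q=\psi_2+\Psi_{21}\hat c .
\end{equation}

The batch is thus reduced at cost $\tO(knn_u^{\omega-1}+n_un^\omega)$ and depth $\tO(k)$. The $N$ stages are covered by at most $Nn^{1-\omega}+1$ batches, and each pairwise merge costs $\tO(n^\omega)$. Summing the costs proves the theorem.
\end{proof}

\begin{remark}
Formula~\eqref{eq:shoot} also applies to time-varying data if every matrix $\left[\begin{smallmatrix}A_t&B_t\\Q_{xu,t}^T&Q_{u,t}\end{smallmatrix}\right]$ is nonsingular, because $\xi_t$ is then obtained from $\xi_{t+1}$ by solving a system with this matrix. For sparse data, a solve with $O(n)$ columns costs $\tO(n^{3-1/(\omega-1)})$ by~\cite[Corollary~4.4]{EGGSV}. In this special case the exponent $8/3$ can therefore be lowered to $5/2$. The condition fails, for example, when $Q_{xu,t}=0$ and the state contains a delayed input. Theorem~\ref{thm:main} does not need it.
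\end{remark}

\section{Parallel Computation of the Newton Step}\label{sec:par}
As in~\cite{NA}, the batches are reduced independently and combined in a tree, and the solution is then passed back down to them.

\subsection{Algorithm for the parallel computation}
The procedure is given in Algorithm~\ref{alg:par}. The upper levels of the tree are wide, so that each inversion shortens the horizon by a factor $n$.

\begin{algorithm}[ht]
\caption{Parallel solution of $\mathcal P(N)$}\label{alg:par}
\begin{algorithmic}[1]
\STATE Split the stages $0,\dots,N-1$ into batches as in the proof of Theorem~\ref{thm:main} or~\ref{thm:lti}, and reduce them in parallel. Append stage $N$, whose reduced data are $(0,Q_{x,N},0,0,q_N)$.
\STATE Merge adjacent nodes in pairs for $\lceil9\log_2n\rceil$ levels, or until one node remains, using randomized inversion.
\STATE Merge adjacent nodes in groups of $n$ (the last group may be smaller) until one node remains, using deterministic inversion.
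\STATE Starting from $x_0=\bar x_0$ and $\lambda_{N+1}=0$, pass boundary values down the tree. Pass to each node also the reduced data of all stages to its right.
\STATE Recover $x_t,u_t,\lambda_t$ in all batches in parallel.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:par}
Algorithm~\ref{alg:par} computes the exact primal and dual solution of $\mathcal P(N)$, and the Riccati matrices $P_t$ at the end points of all batches.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:convex}, the cost is $\tO(NW+n^\omega)$ and the depth is $O(\log n\log N)+\tO(n^\omega/a)$.
\item[(ii)] Under Assumptions~\ref{ass:convex} and~\ref{ass:lti}, the cost is $\tO(Nnn_u^{\omega-1}+n_un^\omega)$ and the depth is $O(\log n\log N)+\tO(n^{\omega-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Step~1 is within the stated bounds by the proofs of Theorems~\ref{thm:main} and~\ref{thm:lti}. Let $p\le N+1$ be the number of leaves. In both cases $pn^\omega$ is within the stated cost.

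In step~4, the boundary values of the children of a node follow from Lemma~\ref{lem:merge}. The reduced data to the right of a child are obtained by merging its right siblings with the data to the right of its parent. For a leaf, these data contain $\hat Q_x=P_t$, where $t$ is its right end point. The root gives $P_0$. A node with $m\ge2$ children thus performs at most $m+1$ merges of at most $m$ batches each, in two parallel rounds.

By (F2), the binary levels have cost $\tO(pn^\omega)$ and depth $O(\log^3n)$. Step~3 is reached with more than one node only if $p>n^9$, and then with at most $2p/n^9$ nodes. Each wide node inverts $O(n)$ matrices of order at most $2n^2$, at cost $O(n^9)$ and depth $O(\log^2n)$. The wide levels therefore cost $O(p)$. There are at most $1+\log p/\log n$ of them, so their depth is $O(\log^2n+\log n\log p)$.

It remains to bound step~5. In case~(i), the matrix from line~4 of Algorithm~\ref{alg:red} is applied to $[\hat x^T\;\hat\lambda^T\;1]^T$, and one sweep gives the states and dual variables. In case~(ii), $\eta_0$ is known from the boundary values and~\eqref{eq:port}, and the stored affine functions give all $v_j$. Lemma~\ref{lem:pow}(i) gives all $\cA^j\eta_0$ and $\cA^j\cB$, and~\eqref{eq:eta} is then evaluated for all $j$ by one convolution of cost $\tO(knn_u)$. In neither case are the bounds for step~1 exceeded. The result satisfies~\eqref{eq:kkt}, and is optimal by convexity.
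\end{proof}

Predictor-corrector methods solve several problems with the same matrices. The Riccati factorization stores $Nnn_u$ gain entries for this purpose and uses all of them in every solve. For sparse data, the present factorization is smaller than this.

\begin{corollary}\label{cor:resolve}
Let the data be sparse and run Algorithm~\ref{alg:par} as in case~(i) with $\omega=3$. After retaining $O(Nnn_u^{2/3}+n^2)$ numbers, $\mathcal P(N)$ can be solved for any new $\bar x_0,q_t,r_t,c_t$ at cost $\tO(Nnn_u^{2/3}+n^2)$.
\end{corollary}
\begin{proof}
Retain the representations of $\s M^{-1}$ and, for all nodes, the reduced matrices and the inverses from steps~2 and~3. By~\eqref{eq:b2}, $ds^2=O(n^2)$, so the batches and the binary nodes need $O(pn^2)$ numbers. The wide nodes need $O(n^4p/n^9)$. Since $W=n^2n_u^{2/3}$ and $p\le NW/n^3+2$, the storage bound follows.

For a batch of $k'$ stages with given boundary values, the stage equations are solved by two sweeps and Lemma~\ref{lem:inv}(ii) with $\ell=1$. A sweep on one column costs $O(k'n)$, so the cost is $\tO(dk'n+d^2s+ds^2)$. By~\eqref{eq:b1} and~\eqref{eq:b2} this is $\tO(k'W/n+n^2)$. One such solve with zero boundary values gives $\hat c$ and $\hat q$. The passes up and down the tree now need only products of retained matrices with vectors. A second solve in each batch gives the solution.
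\end{proof}

\subsection{Comparison of operation counts}
Table~\ref{tab} compares the exponents with those of the Riccati recursion, partial condensing and the Brunovsky recursion. In the last row the total cost is $\tO(Nn+n^\omega)$. The solution has more than $2Nn$ entries, so this is optimal up to logarithmic factors when $N\ge n^{\omega-1}$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{$\omega=3$}&\multicolumn{2}{c}{$\omega\downarrow9/4$}\\
Problem&earlier&here&earlier&here\\\hline
Sparse, time-varying, $n_u=n$&$3$&$8/3$&$9/4$&$53/24$\\
Same, each further solve&$2$&$5/3$&--&--\\
Assumption~\ref{ass:lti}, $n_u$ bounded&$2$&$1$&$5/4$&$1$
\end{tabular}
\caption{Exponent of $n$ in the cost per stage for long horizons.}\label{tab}
\end{table}

The results have three limitations. For dense time-varying data, $W=n^\omega$ and no work is saved. The matrices $P_t$ are formed only at the end points of the batches, although any prescribed time can be made an end point at additional cost $\tO(n^\omega)$ in case~(i) and $\tO(n_un^\omega)$ in case~(ii). Finally, the bounds count exact operations. Krylov matrices and long products of transfer matrices can be ill-conditioned, and no claim is made about floating-point accuracy or measured running time.

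\section{Conclusions}\label{sec:concl}
The reduction behind the parallel Riccati factorization does not require a dense matrix product per stage. Under the assumptions of the original theorem it can be computed exactly at the cost $\tO(W)$ per stage given by~\eqref{eq:W}. For sparse time-varying problems this is $\tO(n^{8/3})$ with classical matrix multiplication, and polynomially below $n^\omega$ for every $\omega>2$. For time-invariant plants with a bounded number of inputs that satisfy Assumption~\ref{ass:lti}, a long-horizon Newton step with arbitrary input weights and active sets costs nearly as little as writing it down. In both cases the parallel time grows logarithmically with the horizon. It remains open whether $\tO(n^2)$ operations per stage suffice for all sparse problems, and whether the savings can be obtained by a numerically stable method.

\appendix
\section{Proof of Lemma~\ref{lem:hankel}}\label{app:hankel}
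Put $h_i=0$ for $i\ge2d$. For $s\times s$ matrix polynomials $e=\sum_ie_i\zeta^i$ and $f=\sum_lf_l\zeta^l$, define $\langle e,f\rangle=\sum_{i,l}e_i^Th_{i+l}f_l$. Then $\langle e,f\rangle^T=\langle f,e\rangle$ and $\langle\zeta e,f\rangle=\langle e,\zeta f\rangle$.

\emph{Orthogonal polynomials.} The leading blocks of $\s H$ are nonsingular. Hence for $0\le j\le d$ there is a unique monic $\pi_j$ of degree $j$ such that $\tau_j(i):=\langle\zeta^iI,\pi_j\rangle$ vanishes for $i<j$. For $j<d$, let $g_j=\langle\pi_j,\pi_j\rangle=\tau_j(j)\succ0$. Expand $\zeta\pi_j-\pi_{j+1}$ in $\pi_0,\dots,\pi_j$, with coefficients on the right, and pair with each $\pi_l$. This gives
\begin{equation}\label{eq:three}
\zeta\pi_j=\pi_{j+1}+\pi_j\alpha_j+\pi_{j-1}\gamma_j,\qquad \gamma_j=g_{j-1}^{-1}g_j,
\end{equation}
where $\pi_{-1}=0$, $\gamma_0=0$, and $g_j\alpha_j=\langle\pi_j,\zeta\pi_j\rangle$ is symmetric. Pairing~\eqref{eq:three} with $\zeta^jI$ gives
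\begin{equation}\label{eq:alpha}
\alpha_j=g_j^{-1}\big(\tau_j(j+1)-\tau_{j-1}(j)\gamma_j\big).
\end{equation}

\emph{Computation.} Write~\eqref{eq:three} as
\[
\mat{\pi_{j+1}&\pi_j}=\mat{\pi_j&\pi_{j-1}}\Theta_j,\qquad \Theta_j=\mat{\zeta I-\alpha_j&I\\-\gamma_j&0}.
\]
For $j+m\le d$, the product $\Theta_j\cdots\Theta_{j+m-1}$ is computed recursively from the values $\tau_j(i)$ and $\tau_{j-1}(i)$ with $\max\{j-1,0\}\le i\le j+2m-1$. For $m=1$, use~\eqref{eq:three}, \eqref{eq:alpha} and (F2). For $m>1$, let $m'=\lfloor m/2\rfloor$ and $j'=j+m'$, and first compute $\Theta_j\cdots\Theta_{j'-1}=\sum_{l=0}^{m'}R_l\zeta^l$. The input for the remaining factors is then given by the convolution
\[
\mat{\tau_{j'}(i)&\tau_{j'-1}(i)}=\sum_{l=0}^{m'}\mat{\tau_j(i+l)&\tau_{j-1}(i+l)}R_l
\]
for $j'-1\le i\le j'+2(m-m')-1$. All indices $i+l$ lie between $j$ and $j+2m-1$, so the values are available. Compute the product of the remaining factors and multiply the two products.

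By (F3), a call costs $\tO(ms^\omega)$ and has depth $\tO(1)$ in addition to its two recursive calls. Starting from $\tau_0(i)=h_i$ and $\tau_{-1}=0$, one obtains $e=\pi_d$, $f=\pi_{d-1}$ and $g_{d-1}^{-1}$ at cost $\tO(ds^\omega)$ and depth $\tO(d)$. These form the representation. The $g_j$ are the successive Schur complements in $\s H$. If $\s H\succeq0$ is singular, the recursion is therefore valid until it meets a singular $g_j$, and then reports failure.

\emph{Application.} Let $\Pi$ be the block unit triangular matrix whose block columns hold the coefficients of $\pi_0,\dots,\pi_{d-1}$. Then $\Pi^T\s H\Pi=\operatorname{diag}(g_j)$, so the blocks $X_{il}$ of $\s H^{-1}$ satisfy
\[
\sum_{i,l}X_{il}\zeta^i\theta^l=\sum_{j<d}\pi_j(\zeta)g_j^{-1}\pi_j(\theta)^T .
\]
Let $\Delta_0=0$ and $\Delta_j=\pi_j(\zeta)g_{j-1}^{-1}\pi_{j-1}(\theta)^T-\pi_{j-1}(\zeta)g_{j-1}^{-1}\pi_j(\theta)^T$. By~\eqref{eq:three} and the symmetry of $\alpha_jg_j^{-1}$,
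\[
(\zeta-\theta)\,\pi_j(\zeta)g_j^{-1}\pi_j(\theta)^T=\Delta_{j+1}-\Delta_j .
\]
Sum over $j<d$ and compare the coefficients of $\zeta^{i+1}\theta^l$. With all blocks and coefficients outside their ranges set to zero, this gives
\[
X_{il}-X_{i+1,l-1}=e_{i+1}g_{d-1}^{-1}f_l^T-f_{i+1}g_{d-1}^{-1}e_l^T .
\]
Summing this identity along an antidiagonal gives $X_{il}$. Hence, for $w$ with blocks $w_l\in\mathbb R^{s\times\ell}$,
\[
(\s H^{-1}w)_i=\sum_{j=0}^{d-1}\Big(e_{i+1+j}\,g_{d-1}^{-1}\sum_lf_{l-j}^Tw_l-f_{i+1+j}\,g_{d-1}^{-1}\sum_le_{l-j}^Tw_l\Big).
\]
The two inner and the two outer sums are convolutions, and the factor $g_{d-1}^{-1}$ is a polynomial of degree zero. This proves the lemma.\qed

\end{document}
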